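\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\T}{^{\top}}
\newcommand{\hl}{\hat\lambda}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mineig}{mineig}

\title[Stability of min-max reformulations of Linear Inverse Problems]
{Sharp H\"older stability of min-max reformulations of Linear Inverse Problems}
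\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sheriff and Chatterjee showed that the solutions of an error constrained Linear Inverse Problem (LIP) correspond exactly to the saddle points of a convex-concave min-max problem. We make this correspondence quantitative in the ill-posed case of $n$ measurements and $K>n$ unknowns, with no further assumption on the cost. For almost every measurement map, and then for all measurements, error levels and regularization parameters at once, the duality gap bounds the $(n+1)$-th power of the distance to the solution, up to a logarithm. Moreover, the solution is a locally H\"older function of the data, with every exponent below $2/(n+1)$. Neither exponent depends on $K$ or on the cost, and we construct a norm for which neither can be improved. The geometric core is a sharp quantitative form of the theorem of Ewald, Larman, Rogers and Zalgaller on shadow boundaries of convex bodies.
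\end{abstract}

\maketitle

\section{Introduction}

In a Linear Inverse Problem (LIP) one observes a noisy version $x\in\R^n$ of $\phi f$, where $\phi$ is a known linear map, and seeks the signal $f\in\R^K$. Usually $n<K$, so the measurements do not determine the signal. One then selects, among the signals that explain $x$ up to an error $\epsilon$, one of least cost. The $\ell_1$-norm serves for sparse vectors, the nuclear norm for matrices of low rank, and the gauge of the convex hull of an atomic set for general models \cite{CRPW}.

Sheriff and Chatterjee \cite{SC} treated all such costs together. Their main theorem replaces the LIP by a convex-concave min-max problem, whose minimizing variable $h$ ranges over the unit sublevel set of the cost, and it describes the saddle points in terms of the solutions of the LIP. The theorem concerns exact saddle points and exact data. An algorithm, however, returns a point with a small duality gap, and its data are inexact. Since $h$ enters the min-max objective only through $\phi h$, it is not clear that such a point is near a solution. Furthermore, a sensing device or a dictionary is chosen once and then used on every measurement that arrives. An answer should therefore hold for one $\phi$ and all $x$.

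Earlier results cover parts of this question. Sheriff, Redel and Mohajerin Esfahani \cite{SRM} derived smooth and strongly concave versions of the reformulation, with an $O(1/k^2)$ rate for the gap. Their strong convexity in $h$ requires $\phi$ to be invertible \cite[Proposition 2.7]{SRM}. Nghia and coauthors \cite{NPV,NPVV} describe Lipschitz-type stability at a given solution through conditions that have to be checked at that solution. Error bounds or fast convergence after a generic or random perturbation are known for semi-algebraic problems \cite{DIL}, for matrix games \cite{AS} and for convex minimization \cite{CC}. In these results the instance itself is generic. For the $\ell_1$-norm and other polyhedral norms, a generic $\phi$ gives uniqueness for all measurements \cite{Tib,ST}.

For an arbitrary cost, the closest result that we know belongs to convex geometry. Ewald, Larman and Rogers \cite{ELR} and Zalgaller \cite{Zal} proved that almost every projection of a convex body is injective on the shadow boundary, which is the part of the body that is mapped to the boundary of its image; see \cite[Section 2.3]{Sch}. For the LIP this yields uniqueness for almost every $\phi$ and all $x$. The statement is qualitative and gives no rate.

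In this article we determine the rate. For every cost admitted in \cite{SC}, almost every $\phi$ and every $\alpha>n+1$, we prove bounds of the form
\[
\norm{h-h^*}^{\alpha}\le C\cdot(\text{duality gap}),\qquad
\norm{h^*(x)-h^*(x')}^{\alpha}\le C\norm{x-x'}^2 ,
\]
where $h^*$ is the minimizing component of the saddle point. No measurement is excluded, and the noiseless problem is covered. We also show that both bounds can fail, for almost every $\phi$, as soon as $\alpha<n+1$.

The classical proof of the qualitative theorem covers the boundary of the body by caps. We keep the idea of working with caps, but describe them by the Hessian of the logarithmic Laplace transform of the body. We use the self-concordance of this transform, due to Bubeck and Eldan \cite{BE}, and a change of variables through its gradient, as in Klartag \cite{Kla}. Degenerate caps are then counted in the manner of the Kac--Rice formula.

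Section \ref{sec:results} recalls the reformulation and states the results. Section \ref{sec:proofs} develops the geometry and contains the proofs. Throughout, $\norm{\cdot}$ is the Euclidean norm or the associated operator norm, $\ball^d$ is the closed unit ball of $\R^d$, and ``almost every'' refers to Lebesgue measure on $\R^{n\times K}$.

\section{Formal problem statement and main results}\label{sec:results}

We fix integers $2\le n<K$ and a cost function subject to the hypotheses of \cite{SC}.

\begin{assumption}\label{ass:cost}
The function $c:\R^K\to[0,+\infty)$ is positively homogeneous of some order $p>0$, and $V\coloneqq\{f:c(f)\le1\}$ is convex and compact.
\end{assumption}

As $c$ is finite, the origin is an interior point of $V$. We call $(x,\epsilon,\delta)\in\R^n\times[0,\infty)^2$ \emph{admissible} if $\norm{x}>\epsilon$; otherwise the problem below is solved by $f=0$. For $\phi\in\R^{n\times K}$ the LIP is
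\begin{equation}\label{eq:lip}
\begin{cases}
\begin{aligned}
&\underset{(\mathsf c,f)\in\R\times\R^K}{\text{minimize}} && \mathsf c^{\,p}\\
&\text{subject to} && c(f)^{1/p}\le\mathsf c,\qquad \norm{x-\phi f}\le\epsilon+\delta\mathsf c .
\end{aligned}
\end{cases}
\end{equation}
For $\delta=0$ this is the minimization of $c(f)$ under $\norm{x-\phi f}\le\epsilon$. Almost every $\phi$ is surjective, and we consider only such maps. Then \eqref{eq:lip} has solutions, and we write $\eta\in(0,\infty)$ for the optimal value of $\mathsf c$.

\subsection{The exact min-max equivalence}
For $r>0$ and $q\in(0,1)$ let
\[
L(h,\lambda)\coloneqq r\big(\ip{\lambda}{x}-\epsilon\norm{\lambda}\big)^q-\delta\norm{\lambda}-\ip{\lambda}{\phi h},
\]
and consider the min-max problem
\begin{equation}\label{eq:minmax}
v\coloneqq\min_{h\in V}P(h),\qquad
P(h)\coloneqq\sup\big\{L(h,\lambda):\ip{\lambda}{x}-\epsilon\norm{\lambda}>0\big\}.
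\end{equation}
Put $\eta_h\coloneqq\min\{\theta\ge0:\norm{x-\theta\phi h}\le\epsilon+\delta\theta\}$, with $\min\emptyset=+\infty$. We use the following form of the known equivalence.

\begin{theorem}[{\cite[Theorem 2.10, Proposition 3.10, Lemmas 3.13 and 3.14]{SC}}]\label{thm:known}
Let $\phi$ be surjective and $(x,\epsilon,\delta)$ admissible. Then $v=(1-q)(q^qr)^{1/(1-q)}\eta^{q/(1-q)}$, and
\begin{equation}\label{eq:P}
P(h)=v\,(\eta_h/\eta)^{q/(1-q)}\qquad\text{for all }h\in V.
\end{equation}
The minimizers of $P$ are the vectors $f/\eta$ with $f$ optimal in \eqref{eq:lip}. Problem \eqref{eq:minmax} has saddle points, and their $\lambda$-component is unique if $\epsilon+\delta>0$.
\end{theorem}

\subsection{Stability of the equivalence}
Define the increasing function
\[
\psi(\Delta)\coloneqq\frac{\Delta^{n+1}}{\log^3(2+1/\Delta)}\quad(\Delta>0),\qquad\psi(0)\coloneqq0 .
\]

\begin{theorem}\label{thm:main}
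Let $c$ satisfy Assumption \ref{ass:cost}. For almost every $\phi$ the following assertions hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For every admissible $(x,\epsilon,\delta)$, problem \eqref{eq:minmax} has a unique minimizer $h^*=h^*(x,\epsilon,\delta)$, and $f^*=\eta h^*$ is the unique solution of \eqref{eq:lip}. If $\epsilon+\delta>0$, the saddle point is unique.
\item There is a constant $M$, depending only on $V$ and $\phi$, such that for all admissible $(x,\epsilon,\delta)$, all $r,q$ and all $h\in V$,
\begin{equation}\label{eq:errorbound}
\psi\big(\norm{h-h^*}\big)\le M\,\frac{(1+\delta)^2\norm{x}}{\norm{x}-\epsilon}\cdot\frac{1-q}{q}\cdot\frac{P(h)-v}{v}.
\end{equation}
\item For every compact set $\mathcal K$ of admissible triples there is a constant $M_{\mathcal K}$ such that, for any two triples in $\mathcal K$,
\[
\psi\big(\norm{h^*(x,\epsilon,\delta)-h^*(x',\epsilon',\delta')}\big)
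\le M_{\mathcal K}\big(\norm{x-x'}+|\epsilon-\epsilon'|+|\delta-\delta'|\big)^2 .
\]
\end{enumerate}
\end{theorem}

Assertion (i) can also be deduced from \cite{Zal} and Theorem \ref{thm:known}. The new content is in (ii) and (iii).

\begin{corollary}\label{cor:main}
Let $\phi$ be as in Theorem \ref{thm:main}, let $\alpha>n+1$, and let $\mathcal K$ be a compact set of admissible triples. Then $f^*$ is H\"older continuous on $\mathcal K$ with exponent $2/\alpha$. For fixed $r,q$ there is also a constant $C$ such that, for all data in $\mathcal K$, every pair $(h,\lambda)$ feasible in \eqref{eq:minmax} satisfies
\[
\norm{h-h^*}\le C\Big(P(h)-\min_{g\in V}L(g,\lambda)\Big)^{1/\alpha}.
\]
\end{corollary}

Thus a rate for the duality gap of any saddle point method gives a rate for its iterates. A gap of order $k^{-2}$, for instance, gives $\norm{h_k-h^*}=O(k^{-2/\alpha})$, although $\phi$ has a kernel.

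\begin{remark}
An exceptional set of maps is unavoidable. Let $c=\norm{\cdot}_1$, and let the first two columns of $\phi$ equal a vector $a$ that is longer than the other columns. For $x=a+(\epsilon+\delta)a/\norm{a}$, the first two coordinate vectors both solve \eqref{eq:lip}.
\end{remark}

\subsection{Sharpness of the exponents}
Particular costs, such as polyhedral ones, can admit better exponents. Under Assumption \ref{ass:cost} alone, only the logarithm in $\psi$ can be improved. Put
\[
\Theta(\Delta)\coloneqq\Delta^{n+1}\log^2(1/\Delta).
\]

\begin{theorem}\label{thm:sharp}
For all $2\le n<K$ there are a norm $c$ on $\R^K$ and positive numbers $\Delta_j\to0$ with the following property. For almost every $\phi$, all $\epsilon,\delta\ge0$ and all $r,q$, there are a constant $C$ and a compact set $\mathcal X\subset\{x:\norm{x}>\epsilon\}$ such that, for all large $j$:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
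\item some $x\in\mathcal X$ and $h\in V$ satisfy
\[
\norm{h-h^*(x,\epsilon,\delta)}\ge\Delta_j/2,\qquad (P(h)-v)/v\le C\,\Theta(\Delta_j);
\]
\item some $x,x'\in\mathcal X$ satisfy
\[
\norm{h^*(x,\epsilon,\delta)-h^*(x',\epsilon,\delta)}=\Delta_j,\qquad\norm{x-x'}^2\le C\,\Theta(\Delta_j).
\]
\end{enumerate}
In particular, for this norm Theorem \ref{thm:main}\textup{(ii)} and \textup{(iii)} become false if $\psi(\Delta)$ is replaced by $\Delta^\alpha$ with $\alpha<n+1$.
\end{theorem}

\section{Theory, discussion, and proofs}\label{sec:proofs}

We write $m\coloneqq n-1$. Let $\sigma(y)\coloneqq\max_{h\in V}\ip{y}{h}$, and define the \emph{depth} of $h\in V$ in the direction $y\in\R^K$ by
\[
\dep(y,h)\coloneqq\sigma(y)-\ip{y}{h}\ge0 .
\]
The points of depth at most $t$ form a cap of $V$. We shall see that a near-minimizer of $P$ lies, together with $h^*$, in a shallow cap whose direction is in the row space of $\phi$, and that the chord joining the two points is close to $\ker\phi$. The task is to show that few maps $\phi$ admit a long chord of this kind.

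\subsubsection*{Caps and ellipsoids}
For $t>0$ and $y\in\R^K$, let $X$ be a random point of $V$ with density proportional to $\exp(-\dep(y,\cdot)/t)$, and put
\[
\bar h_t(y)\coloneqq\EE X\in V,\qquad H_t(y)\coloneqq t^{-1}\Cov(X)\succ0 .
\]
These are the gradient and the Hessian of the smooth convex function $y\mapsto t\log\int_V\exp(\ip{y}{h}/t)\,dh$. The next lemma collects standard properties of this construction.

\begin{lemma}\label{lem:laplace}
Let $t>0$, $y\in\R^K$ and $H=H_t(y)$, and put $C_1\coloneqq2^{K+5}$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If $h,h'\in V$ have depth at most $t$ in the direction $y$, then
\[
(h-h')\T H^{-1}(h-h')\le30(K+1)^2t .
\]
\item $\EE\,(2\dep(y,X)+t)^2\le C_1t^2$.
\item If $w\T Hw\le t/4$, then $\frac14H\preceq H_t(y+w)\preceq4H$.
\item For every ball $B\subset\R^K$ we have $\int_B\det(I+H_t(y'))\,dy'\le\vol(B+V)$.
\end{enumerate}
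\end{lemma}

\begin{proof}
(a) Let $s=1/(K+1)$. The map $Tg=(1-s)g+sh$ sends $V$ into $V$, has Jacobian $(1-s)^K\ge\mathrm e^{-1}$, and increases the depth by at most $t$. Hence $\EE F(X)\ge\mathrm e^{-2}\,\EE F(TX)$ for every Borel function $F\ge0$. Taking $F=\ip{w}{\cdot-\EE X}^2$ and using Jensen's inequality, we get
\[
t\,w\T Hw\ge\mathrm e^{-2}s^2\ip{w}{h-\EE X}^2\qquad\text{for all }w\in\R^K.
\]
The same holds for $h'$, so $\ip{w}{h-h'}^2\le4\mathrm e^2(K+1)^2t\,w\T Hw$. Now choose $w=H^{-1}(h-h')$.

(b) The homothety of ratio $1/2$ about a point of depth zero sends $V$ into $V$ and halves all depths. Therefore $\int_V\mathrm e^{-\dep(y,\cdot)/t}\ge2^{-K}\int_V\mathrm e^{-\dep(y,\cdot)/(2t)}$. With $U=\dep(y,X)/(2t)$, this says $\EE\,\mathrm e^{U}\le2^K$. The claim follows from $(4U+1)^2\le32\,\mathrm e^U$.

(c) A centred real log-concave random variable $W$ satisfies $|\EE W^3|\le2(\EE W^2)^{3/2}$ \cite{BE}. Applied to linear functionals of $X$, this shows that $G(\theta)=\log\int_V\mathrm e^{\ip{\theta}{h}}dh$ is self-concordant. For a self-concordant function,
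\[
(1-\beta)^2\nabla^2G(\theta)\preceq\nabla^2G(\theta+\theta')\preceq(1-\beta)^{-2}\nabla^2G(\theta)
\]
whenever $\beta\coloneqq\ip{\theta'}{\nabla^2G(\theta)\theta'}^{1/2}<1$ \cite[Theorem 2.1.1]{NN}. For $\theta=y/t$ and $\theta'=w/t$ we have $\beta^2=w\T Hw/t\le1/4$.

(d) The map $y'\mapsto y'+\bar h_t(y')$ is the gradient of a strictly convex function, so it is injective. It sends $B$ into $B+V$, and its Jacobian is $\det(I+H_t(y'))$.
\end{proof}

\subsubsection*{Long chords close to the kernel}
Fix $R\ge1$ and put $C_0\coloneqq1+4C_1$. The constants implied by $\lesssim$ depend only on $n$, $K$, $V$ and $R$. The least eigenvalue of a symmetric matrix is denoted by $\mineig$. We first consider a single ellipsoid.

\begin{lemma}\label{lem:ellipsoid}
Let $H\succ0$ be a $K\times K$ matrix, $\mu\in(0,1]$ and $\Lambda>0$. For $A\in\R^{m\times K}$ put $Q(H,A)\coloneqq\mu I+AHA\T$. Let $\mathcal A(H)$ be the set of matrices $A$ with $\norm{A}\le R$ such that
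\begin{itemize}[leftmargin=*]
\item some $d\in\R^K$ satisfies $\norm{d}^2\ge\Lambda$ and $d\T H^{-1}d+\norm{Ad}^2/\mu\le1$, and
\item either $\mu=1$ or $\mineig Q(H,A)\le C_0\mu$.
\end{itemize}
Then
\[
\int_{\mathcal A(H)}\sqrt{\det Q(H,A)}\;dA\lesssim\mu\,\Lambda^{-1-m/2}\det(I+H).
\]
\end{lemma}

\begin{proof}
Multiplication on the right by an orthogonal matrix preserves $dA$ and $\norm{A}$. So we may assume that $H$ is diagonal, with entries $\nu_1,\dots,\nu_K$. Let $a_1,\dots,a_K$ be the columns of $A$; they have norm at most $R$. Put $\Lambda'=\Lambda/K$. Some coordinate of $d$ satisfies $d_i^2\ge\Lambda'$, and it suffices to integrate over the part $\mathcal A_i$ of $\mathcal A(H)$ on which a given index $i$ can be used. If this part is non-empty, then $\nu_i\ge d_i^2\ge\Lambda'$.

Let $A\in\mathcal A_i$ and $Q_i\coloneqq\mu I+\sum_{l\ne i}\nu_la_la_l\T$. For $\xi\in\R^m$, the Cauchy--Schwarz inequality and the condition on $d$ give
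\[
|d_i\ip{a_i}{\xi}|=\Big|\ip{Ad}{\xi}-\sum_{l\ne i}d_l\ip{a_l}{\xi}\Big|\le(\xi\T Q_i\xi)^{1/2}.
\]
The choice $\xi=Q_i^{-1}a_i$ yields
\begin{equation}\label{eq:column}
a_i\T Q_i^{-1}a_i\le1/\Lambda'.
\end{equation}
Since $\nu_i/\Lambda'\ge1$, it follows that
\begin{equation}\label{eq:detQ}
\det Q(H,A)=(1+\nu_ia_i\T Q_i^{-1}a_i)\det Q_i\le2(\nu_i/\Lambda')^2\det Q_i .
\end{equation}
We also have
\begin{equation}\label{eq:detQi}
\det Q_i\le C_0\mu\det\Big(I+\sum_{l\ne i}\nu_la_la_l\T\Big)\le C_0\mu\prod_{l\ne i}(1+R^2\nu_l).
\end{equation}
The first inequality is clear if $\mu=1$. If $\mu<1$, then $\mineig Q_i\le C_0\mu$ because $Q_i\preceq Q(H,A)$. The product of the other eigenvalues of $Q_i$ is at most $\det(Q_i+(1-\mu)I)$, since the latter matrix has all eigenvalues at least $1$. The second inequality follows by adding the rank one terms one at a time.

Now fix the columns $a_l$ with $l\ne i$, and hence $Q_i$. By \eqref{eq:column}, the column $a_i$ is confined to an ellipsoid of volume $\lesssim\Lambda^{-m/2}\sqrt{\det Q_i}$. By \eqref{eq:detQ} and \eqref{eq:detQi}, the integral over $a_i$ is either zero or
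\[
\lesssim\Lambda^{-1-m/2}\nu_i\det Q_i\lesssim\mu\,\Lambda^{-1-m/2}\det(I+H).
\]
The other columns range over a bounded set, and the lemma follows.
\end{proof}

We now let the direction of the cap vary in the row space of $\phi$. Let $\phi_1\in\R^K$ be the first row of $\phi$, and let $A\in\R^{m\times K}$ consist of the other rows. For $\xi\in\R^m$ put
\[
y(\xi)\coloneqq\phi\T(1,\xi)=\phi_1+A\T\xi .
\]

\begin{lemma}\label{lem:count}
Let $\mu\in(0,1]$, $0<t\le4R^2\mu$ and $\Delta>0$. Let $\mathcal E(t,\mu,\Delta)$ be the set of maps $\phi$ with $\norm{\phi}\le R$ for which there are $\xi\in R\,\ball^m$ and $h,h'\in V$ such that
\begin{itemize}[leftmargin=*]
\item $h$ and $h'$ have depth at most $t$ in the direction $y(\xi)$,
\item $\norm{h-h'}\ge\Delta$ and $\norm{A(h-h')}^2\le\mu t$, and
\item either $\mu=1$ or $\mineig\big(AH_t(y(\xi))A\T\big)\le C_1\mu$.
\end{itemize}
Then $\vol\mathcal E(t,\mu,\Delta)\lesssim\mu t/\Delta^{n+1}$.
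\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:ellipsoid} with $\Lambda=\Delta^2/(121(K+1)^2t)$. The set $\mathcal E(t,\mu,\Delta)$ is compact, and the relation $A\in\mathcal A(H)$ is closed in $(H,A)$ for $H\succ0$, so all the sets below are measurable.

Let $\phi\in\mathcal E(t,\mu,\Delta)$, with $\xi,h,h'$ as in the statement. Put $H=H_t(y(\xi))$ and $Q=Q(H,A)$, and consider the ellipsoid
\[
\Xi\coloneqq\{\xi':(\xi'-\xi)\T Q(\xi'-\xi)\le t/4\}.
\]
Its volume is a constant multiple of $t^{m/2}/\sqrt{\det Q}$. It lies in $2R\,\ball^m$, because $Q\succeq\mu I$ and $t\le4R^2\mu$.

Let $\xi'\in\Xi$ and $H'=H_t(y(\xi'))$. Lemma \ref{lem:laplace}(c), with $w=A\T(\xi'-\xi)$, gives $\frac14H\preceq H'\preceq4H$. Hence $\det Q(H',A)\ge4^{-m}\det Q$, and $\mineig Q(H',A)\le C_0\mu$ if $\mu<1$. The vector $d=(h-h')/(11(K+1)\sqrt t)$ has $\norm{d}^2\ge\Lambda$, and by Lemma \ref{lem:laplace}(a),
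\[
d\T(H')^{-1}d+\frac{\norm{Ad}^2}{\mu}\le\frac{120(K+1)^2+1}{121(K+1)^2}\le1 .
\]
Thus $A\in\mathcal A(H')$.

Define $F(y,A)$ to be $\sqrt{\det Q(H_t(y),A)}$ if $A\in\mathcal A(H_t(y))$, and $0$ otherwise. Integrating over $\Xi$, we find that every $\phi\in\mathcal E(t,\mu,\Delta)$ satisfies
\[
t^{m/2}\lesssim\int_{2R\,\ball^m}F(\phi_1+A\T\xi',A)\,d\xi'.
\]
We integrate this inequality in $\phi$. For fixed $\xi'$ and $A$ we substitute $y=\phi_1+A\T\xi'$ for $\phi_1$, and note that $\norm{y}\le3R^2$. Lemma \ref{lem:ellipsoid} and Lemma \ref{lem:laplace}(d) give
\[
t^{m/2}\vol\mathcal E(t,\mu,\Delta)\lesssim\int_{3R^2\ball^K}\int F(y,A)\,dA\,dy\lesssim\mu\,(t/\Delta^2)^{1+m/2}.
\]
Since $m+2=n+1$, this is the assertion.
\end{proof}

\subsubsection*{The shadow boundary}
For surjective $\phi$, fix $0<R_-\le R_+$ such that $R_-\ball^n\subset\phi(V)\subset R_+\ball^n$. Thus $R_-\le\sigma(\phi\T\lambda)\le R_+$ for unit vectors $\lambda$. The shadow boundary consists of the points of $V$ that have depth zero in some direction $\phi\T\lambda$ with $\lambda\ne0$. Part (b) below is the quantitative form of the theorem of \cite{ELR,Zal}.

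\begin{proposition}\label{prop:shadow}
For almost every $\phi$ there is a constant $M_0$ such that the following hold for all $h,h'\in V$ and all unit vectors $\lambda,\lambda'\in\R^n$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $\psi(\norm{h-h'})\le M_0\big(\dep(\phi\T\lambda,h)+\dep(\phi\T\lambda,h')+\norm{\phi(h-h')}^2\big)$.
\item If $\dep(\phi\T\lambda,h)=\dep(\phi\T\lambda',h')=0$, then $\psi(\norm{h-h'})\le M_0\norm{\phi(h-h')}^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textsf{Step 1: the exceptional set.} For $j\ge1$ let $\tau_j=2^{-j(n+1)}j^{-3}$, and let $\mathcal E_j$ be the union of the sets $\mathcal E(2^k\tau_j,2^{-k},2^{-j})$ over the integers $k\ge0$ with $4^k\tau_j\le4R^2$. There are $\lesssim j$ such integers, so $\vol\mathcal E_j\lesssim j^{-2}$ by Lemma \ref{lem:count}. By the Borel--Cantelli lemma, for almost every $\phi$ with $\norm{\phi}\le R$ there is $j_0$ such that $\phi\notin\mathcal E_j$ for all $j\ge j_0$. Fix such a map.

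Given distinct $h,h'\in V$, let $j\ge j_0$ be the least integer with $2^{-j}\le\norm{h-h'}$. Either $j=j_0$ or $\norm{h-h'}<2^{1-j}$. In both cases $\psi(\norm{h-h'})\le M_1\tau_j$, where $M_1$ depends only on $n$, $V$ and $j_0$. Since $\phi\notin\mathcal E(\tau_j,1,2^{-j})$, we obtain for all $\xi\in R\,\ball^m$
\begin{equation}\label{eq:charta}
\psi(\norm{h-h'})\le M_1\big(\dep(y(\xi),h)+\dep(y(\xi),h')+\norm{A(h-h')}^2\big).
\end{equation}

\textsf{Step 2: two different normals.} Suppose in addition that $\dep(y_1,h)=\dep(y_2,h')=0$, where $y_i=y(\xi_i)$ and $\xi_1,\xi_2\in R\,\ball^m$. We claim that $\norm{A(h-h')}^2>\tau_j$, so that
\begin{equation}\label{eq:chartb}
\psi(\norm{h-h'})\le M_1\norm{A(h-h')}^2 .
\end{equation}
Assume instead that $\norm{A(h-h')}\le\omega\coloneqq\sqrt{\tau_j}$. Let $\ell=\norm{\xi_1-\xi_2}\le2R$, and let $k\ge0$ be the least integer with $2^k\ge\ell/(2\omega)$. If $k\ge1$, then $2^k\omega<\ell$. In either case $4^k\tau_j\le4R^2$. Put
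\[
\mu=2^{-k},\qquad t=2^k\omega^2\ge\ell\omega/2,\qquad\xi=(\xi_1+\xi_2)/2,\qquad y=y(\xi).
\]
With $J\coloneqq\sigma(y_1)+\sigma(y_2)-2\sigma(y)\ge0$ we have
\begin{equation}\label{eq:midpoint}
\dep(y_1,g)+\dep(y_2,g)=2\dep(y,g)+J\qquad\text{for all }g\in V.
\end{equation}
Adding the cases $g=h$ and $g=h'$ gives
\begin{align*}
2\big(\dep(y,h)+\dep(y,h')+J\big)&=\ip{y_1-y_2}{h-h'}\\
&=\ip{\xi_1-\xi_2}{A(h-h')}\le\ell\omega\le2t .
\end{align*}
So $\dep(y,h)$, $\dep(y,h')$ and $J$ are at most $t$. Also $\norm{A(h-h')}^2\le\omega^2=\mu t$.

Let $X$ be the random point associated with $(t,y)$. Up to an additive constant, $\ip{y_1-y_2}{X}$ equals $\dep(y_2,X)-\dep(y_1,X)$. By \eqref{eq:midpoint}, this difference is at most $2\dep(y,X)+t$ in absolute value. Its variance is therefore at most $C_1t^2$, by Lemma \ref{lem:laplace}(b). If $k\ge1$, testing with the vector $\xi_1-\xi_2$ gives
\[
\mineig\big(AH_t(y)A\T\big)\le\frac{C_1t}{\ell^2}\le\frac{C_12^k\omega^2}{4^k\omega^2}=C_1\mu .
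\]
If $k=0$, then $\mu=1$. Hence $\phi\in\mathcal E(t,\mu,2^{-j})\subset\mathcal E_j$, a contradiction.

\textsf{Step 3: all directions.} Let $\mathcal B$ be a countable dense set of unit vectors in $\R^n$. Orthogonal changes of basis in $\R^n$ preserve the measure on $\R^{n\times K}$. So we may apply Steps 1 and 2 with each integer $R$, in an orthonormal basis beginning with any $b\in\mathcal B$. Let $\phi$ be surjective and outside the resulting countably many null sets. Put $\gamma=R_-/R_+\le1$. Fix an integer $R\ge\max\{\norm{\phi},2/\gamma\}$ and a finite $\gamma/4$-net $\mathcal B'\subset\mathcal B$ of the unit sphere.

If a unit vector $\lambda$ has $\ip{\lambda}{b}\ge\gamma/2$, then $\lambda/\ip{\lambda}{b}=(1,\xi)$ in the basis of $b$, where $\norm{\xi}\le R$. Moreover $\dep(y(\xi),\cdot)\le(2/\gamma)\dep(\phi\T\lambda,\cdot)$, and $\norm{Ad}\le\norm{\phi d}$ for all $d$. Choosing $b\in\mathcal B'$ nearest to $\lambda$, we get (a) from \eqref{eq:charta}.

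For (b), put $z=\phi h$ and $z'=\phi h'$. Since $V$ is bounded, we may assume $\norm{z-z'}\le\gamma R_-/8$. We have $\ip{\lambda}{z}=\sigma(\phi\T\lambda)\ge R_-$. Hence $\norm{z}\ge R_-$ and $\ip{\lambda}{z/\norm{z}}\ge\gamma$, and likewise for $\lambda'$ and $z'$. The vectors $z/\norm{z}$ and $z'/\norm{z'}$ are at distance at most $2\norm{z-z'}/R_-\le\gamma/4$, so some $b\in\mathcal B'$ is within $\gamma/2$ of both. Then $\ip{\lambda}{b}\ge\gamma/2$ and $\ip{\lambda'}{b}\ge\gamma/2$, and \eqref{eq:chartb} applies.
\end{proof}

\subsubsection*{From the geometry to the min-max problem}

\begin{lemma}\label{lem:gap}
Let $\phi$ be surjective and $(x,\epsilon,\delta)$ admissible. Then
\begin{equation}\label{eq:eta}
\eta=\max_{\norm{\lambda}=1}\frac{\ip{\lambda}{x}-\epsilon}{\delta+\sigma(\phi\T\lambda)} .
\end{equation}
Let $\hl$ attain this maximum and let $h^*$ minimize $P$. Then $\dep(\phi\T\hl,h^*)=0$, and $\phi h^*$ is the point of $\phi(V)$ nearest to $x/\eta$. Every $h\in V$ with $\eta_h<\infty$ satisfies
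\begin{equation}\label{eq:gap}
\dep(\phi\T\hl,h)+\norm{\phi(h-h^*)}^2\le7(1+R_++\delta)^2\frac{\norm{x}}{\norm{x}-\epsilon}\Big(1-\frac{\eta}{\eta_h}\Big).
\end{equation}
\end{lemma}

\begin{proof}
A number $\mathsf c\ge0$ is feasible in \eqref{eq:lip} exactly when $x\in\mathsf c\,\phi(V)+(\epsilon+\delta\mathsf c)\ball^n$. Expressing this through support functions gives \eqref{eq:eta}, which is the duality formula of \cite[Theorem 2.7]{SC}.

Put $z^*=\phi h^*$ and $\rho^*=\epsilon/\eta+\delta$. We have $\norm{x/\eta-z^*}\le\rho^*$ and $\ip{\hl}{z^*}\le\sigma(\phi\T\hl)$, while $\ip{\hl}{x/\eta}=\sigma(\phi\T\hl)+\rho^*$. This forces
\[
\dep(\phi\T\hl,h^*)=0\qquad\text{and}\qquad x/\eta-z^*=\rho^*\hl .
\]
In particular $x/\eta-z^*$ lies in the normal cone of $\phi(V)$ at $z^*$, so $z^*$ is the nearest point.

Now put $\kappa=1-\eta/\eta_h\in[0,1)$, $\rho=\epsilon/\eta_h+\delta\le\rho^*$ and $w=x/\eta_h-\phi h$, so that $\norm{w}\le\rho$. Since $(x-\epsilon\hl)/\eta=z^*+\delta\hl$, we have
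\begin{equation}\label{eq:difference}
z^*-\phi h=\kappa(z^*+\delta\hl)+(w-\rho\hl).
\end{equation}
Let $S=R_++\delta$. The inner product of \eqref{eq:difference} with $\hl$ gives
\[
\dep(\phi\T\hl,h)+\big(\rho-\ip{\hl}{w}\big)\le\kappa S,
\]
and both terms on the left are non-negative. Hence $\dep(\phi\T\hl,h)\le\kappa S$, and
\[
\norm{w-\rho\hl}^2\le2\rho\big(\rho-\ip{\hl}{w}\big)\le2\rho^*\kappa S .
\]
By \eqref{eq:difference}, $\norm{z^*-\phi h}^2\le2\kappa S^2+4\rho^*\kappa S$. Finally, $\lambda=x/\norm{x}$ in \eqref{eq:eta} shows that $\eta\ge(\norm{x}-\epsilon)/S$, and so $\rho^*\le S\norm{x}/(\norm{x}-\epsilon)$. Adding the estimates gives \eqref{eq:gap}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Let $\phi$ be surjective and as in Proposition \ref{prop:shadow}, and let $h^*$ be any minimizer of $P$. If $\eta_h=\infty$, then \eqref{eq:errorbound} is trivial. Otherwise put $\kappa=1-\eta/\eta_h$. By \eqref{eq:P} and convexity,
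\[
P(h)/v=(1-\kappa)^{-q/(1-q)}\ge1+\frac{q}{1-q}\,\kappa .
\]
Proposition \ref{prop:shadow}(a), with $\lambda=\hl$ and $h'=h^*$, and \eqref{eq:gap} now give \eqref{eq:errorbound} with $M=7M_0(1+R_+)^2$. In particular $P(h)=v$ implies $h=h^*$. Together with Theorem \ref{thm:known}, this proves (i) and (ii).

The quotients in \eqref{eq:eta} have denominators at least $R_-$, so they are Lipschitz on $\mathcal K$ uniformly in $\lambda$. Thus $\eta$ is Lipschitz on $\mathcal K$, and being positive it is bounded away from zero there. The nearest point map of $\phi(V)$ is $1$-Lipschitz, so $\phi h^*$ is Lipschitz on $\mathcal K$ by Lemma \ref{lem:gap}. By the same lemma, Proposition \ref{prop:shadow}(b) applies to the minimizers for any two triples. This proves (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:main}}]
On bounded intervals $\Delta^\alpha$ is at most a constant times $\psi(\Delta)$. The first claim follows from Theorem \ref{thm:main}(iii), since $f^*=\eta h^*$ and $\eta$ is Lipschitz on $\mathcal K$. The second follows from \eqref{eq:errorbound}, since $\min_{g\in V}L(g,\lambda)\le v$, and both $v$ and $\norm{x}-\epsilon$ are bounded away from zero on $\mathcal K$.
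\end{proof}

\subsubsection*{A norm with many flat faces}
To prove Theorem \ref{thm:sharp} we cut pairs of small overlapping caps from the ball $\ball^{n+1}$. The pairs are placed so that, at each of a sequence of scales, a given hyperplane separates the two normals of some pair and passes very close to them.

For $u=(\xi,\zeta)\in\R^m\times\R$, write $\bar u=(1,\xi,\zeta)\in\R^{n+1}$ and $Y(u)=\bar u/\norm{\bar u}$. The map $Y$ is $1$-Lipschitz, and it is bi-Lipschitz on bounded sets. Let $\mathbf e_1$ be the first coordinate vector of $\R^m$, and let
\[
\mathcal N_j\coloneqq\{k=(k_0,k',1)\in\R\times\R^m\times\R:\ |k_0|+\norm{k'}\le j\}.
\]

\begin{lemma}\label{lem:pairs}
Let $j\ge1$, and let $D\subset\ball^m$ be a closed cube with non-empty interior. For every sufficiently small $\Delta>0$ there is a finite family of pairs $(u^0,u^1)$ of points of $D\times[-j-2,j+2]$ with the following properties, where $\varrho=(j+2)\Delta$ and $\Theta=\Theta(\Delta)$.
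\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item In each pair, $\xi^1-\xi^0=\Delta\mathbf e_1$ and $\norm{Y(u^0)-Y(u^1)}\le\varrho$. The images under $Y$ of points from different pairs are more than $3\varrho$ apart.
\item Let $(\tau_0,\tau_1)$ be either $(\sqrt\Theta,\sqrt\Theta)$ or $(4\Theta/\Delta,\Delta/4)$. For every $k\in\mathcal N_j$, some pair satisfies
\begin{equation}\label{eq:straddle}
0<\ip{k}{\bar u^0}\le3\tau_0\qquad\text{and}\qquad-3\tau_1\le\ip{k}{\bar u^1}<0 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Constants in this proof may depend on $n$, $j$ and $D$. Since $n\ge2$, both choices in (b) satisfy $\tau_0\le\tau_1\le\Delta/4$ for small $\Delta$. Both have $\tau_0\tau_1=\Theta$.

Let $N$ be a large constant. Consider the points $\xi\in N\Delta\mathbb Z^m$ such that $\xi$ and $\xi+\Delta\mathbf e_1$ lie in $D$. Their number is at least a constant times $\Delta^{-m}$. For each of them choose $\zeta_\xi$ uniformly in $[0,N\Delta]$ and $\zeta'_\xi$ uniformly in $[-(j+1)\Delta,(j+1)\Delta]$, all independently. The family consists of the pairs
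\[
u^0=(\xi,\ \zeta_\xi+lN\Delta),\qquad u^1=u^0+(\Delta\mathbf e_1,\ \zeta'_\xi),
\]
where $l\in\mathbb Z$ and $|\zeta_\xi+lN\Delta|\le j+1$. We have $\norm{u^1-u^0}\le\varrho$, and points of different pairs are at least $N\Delta-2\varrho$ apart. So (a) holds if $N$ is large enough.

Fix $k\in\mathcal N_j$, a choice of $(\tau_0,\tau_1)$, and a grid point $\xi$. As $|k_0+\ip{k'}{\xi}|\le j$, with probability $\tau_0/(N\Delta)$ one of the pairs over $\xi$ has $\ip{k}{\bar u^0}\in[\tau_0,2\tau_0]$. For that pair,
\[
\ip{k}{\bar u^1}=\ip{k}{\bar u^0}+\Delta\ip{k'}{\mathbf e_1}+\zeta'_\xi .
\]
This number lies in $[-2\tau_1,-\tau_1]$ when $\zeta'_\xi$ lies in a certain interval of length $\tau_1$. The interval is contained in the range of $\zeta'_\xi$, because $2\tau_0+2\tau_1\le\Delta$. Thus both inclusions hold with probability $\Theta/(2(j+1)N\Delta^2)$. By independence, the probability that no pair satisfies both is at most
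\[
\exp\big(-\beta\Delta^{-m-2}\Theta\big)=\exp\big(-\beta\log^2(1/\Delta)\big)
\]
for a constant $\beta>0$.

The set $\mathcal N_j$ has a $\tau_0/2$-net, for the distance $|k_0-\tilde k_0|+\norm{k'-\tilde k'}$, of cardinality polynomial in $1/\Delta$. By the union bound, for small $\Delta$ some outcome provides a suitable pair for every point of the net, for both choices of $(\tau_0,\tau_1)$. Replacing $k$ by a nearest point of the net changes each $\ip{k}{\bar u}$ by at most $\tau_0/2$. This gives \eqref{eq:straddle}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sharp}}]
\textsf{The norm.} Choose pairwise disjoint closed cubes $D_j\subset\ball^m\setminus\{0\}$ that converge to the origin, and put $G_j=Y(D_j\times[-j-2,j+2])$. Each $D_j$ is at a positive distance from the union of the other cubes. Hence the compact set $G_j$ is at a positive distance $d_j$ from $\bigcup_{i\ne j}G_i\cup\bigcup_i(-G_i)$. Apply Lemma \ref{lem:pairs} to $j$ and $D_j$, with $\Delta=\Delta_j$ so small that
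\[
\varrho_j\coloneqq(j+2)\Delta_j<\min\{d_j/3,\,1/2\}\qquad\text{and}\qquad30\sqrt{\Theta(\Delta_j)}\le\Delta_j .
\]
We call $(Y(u^0),Y(u^1))$ and $(-Y(u^0),-Y(u^1))$ \emph{normal pairs} of stage $j$. Let $V_0$ be the set of $g\in\ball^{n+1}$ such that $\ip{y}{g}\le1-\varrho_j^2$ for every $j$ and every member $y$ of a normal pair of stage $j$. It is a symmetric convex body containing $\frac34\ball^{n+1}$. Let $c$ be the norm with unit ball $V=V_0\times\ball^{K-n-1}$, where the second factor is absent if $K=n+1$.

The cap $\{g\in\ball^{n+1}:\ip{y}{g}\ge1-\varrho_j^2\}$ lies within distance $\sqrt2\varrho_j$ of $y$. So caps belonging to different normal pairs are disjoint. A point in one of the caps therefore satisfies the constraints of all the other normal pairs.

Consider a normal pair $(y^0,y^1)$ of stage $j$, and drop the index $j$ from $\Delta_j$ and $\varrho_j$. Its midpoint $\tilde y$ satisfies $\ip{y^0}{\tilde y}=\ip{y^1}{\tilde y}=\norm{\tilde y}^2\ge1-\varrho^2/4$. Hence $o\coloneqq(1-\varrho^2)\tilde y/\norm{\tilde y}^2$ lies on the segment $[0,\tilde y]$, and
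\[
\ip{y^0}{o}=\ip{y^1}{o}=1-\varrho^2,\qquad\norm{o}^2\le1-\varrho^2 .
\]
It follows that the disc
\[
O\coloneqq\{o+w:\ w\perp y^0,\ w\perp y^1,\ \norm{w}\le\varrho\}
\]
lies in $V_0$. Every positive combination of $y^0$ and $y^1$ attains its maximum over $V_0$ at all points of $O$.

\textsf{The instances.} Let $\phi$ satisfy the conclusions of Theorem \ref{thm:main} for this norm, and let its first $n$ columns be independent. This holds for almost every $\phi$. Write $\phi=(\phi'\ \phi'')$, where $\phi'$ has $n+1$ columns. The kernel of $\phi'$ is spanned by a vector $k$ with last coordinate $1$, and $k\in\mathcal N_j$ for all large $j$.

Take a pair of stage $j$ that satisfies \eqref{eq:straddle}, and put $y^i=Y(u^i)$. Some positive combination of $y^0$ and $y^1$ is orthogonal to $k$. After scaling, it equals $(\phi')\T\lambda$ for a unit vector $\lambda$. Let $g''$ maximize $\ip{(\phi'')\T\lambda}{\cdot}$ over $\ball^{K-n-1}$. For $g\in O$ define
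\[
h_g\coloneqq(g,g''),\qquad x_g\coloneqq\phi h_g+(\epsilon+\delta)\lambda .
\]
Then $\dep(\phi\T\lambda,h_g)=0$, so $\ip{\lambda}{x_g}-\epsilon=\delta+\sigma(\phi\T\lambda)$. For the measurement $x_g$, formula \eqref{eq:eta} gives $\eta\ge1$, while $(1,h_g)$ is feasible in \eqref{eq:lip}. Therefore $\eta=1$ and $h^*(x_g,\epsilon,\delta)=h_g$. Moreover, $x_g$ belongs to the compact set
\[
\mathcal X\coloneqq\{x:\ \epsilon+\delta+R_-\le\norm{x}\le\epsilon+\delta+R_+\}.
\]

\textsf{Assertion (i).} Choose the pair with $(\tau_0,\tau_1)=(4\Theta/\Delta,\Delta/4)$, and let $x=x_o$. Put $g=o+\Delta k/\norm{k}$. Since $\norm{k}\ge1$ and $\norm{\bar u^0}\ge1$, \eqref{eq:straddle} gives
\begin{gather*}
1-\varrho^2\le\ip{y^0}{g}\le1-\varrho^2+12\Theta,\qquad\ip{y^1}{g}\le1-\varrho^2,\\
\norm{g}^2\le1-\varrho^2+12\Theta+\Delta^2\le1 .
\end{gather*}
So $g$ lies in the cap of $y^0$, and it satisfies every constraint of $V_0$ except that of $y^0$. Consequently $f=(g,g'')$ has cost $\theta\coloneqq c(f)\in[1,1+24\Theta]$. Also $\phi f=\phi h_o$. The point $h=f/\theta\in V$ therefore has $\eta_h\le\theta$, and \eqref{eq:P} gives $(P(h)-v)/v\le C\Theta$ with $C$ depending only on $q$. On the other hand, $\norm{f}\le\sqrt2$, so
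\[
\norm{h-h_o}\ge\Delta-24\sqrt2\,\Theta\ge\Delta/2 .
\]

\textsf{Assertion (ii).} Choose the pair with $(\tau_0,\tau_1)=(\sqrt\Theta,\sqrt\Theta)$. A vector in the span of $y^0$ and $y^1$ has the form $w=\beta_0\bar u^0+\beta_1(\bar u^1-\bar u^0)/\Delta$. Its first two coordinates are $\beta_0$ and $\beta_0\ip{\xi^0}{\mathbf e_1}+\beta_1$, so $|\beta_0|\le\norm{w}$ and $|\beta_1|\le2\norm{w}$. By \eqref{eq:straddle}, $|\ip{k}{w}|\le15\sqrt\Theta\,\norm{w}/\Delta$. The orthogonal projection $\tilde k$ of $k$ onto this span thus satisfies
\[
\norm{\tilde k}\le15\sqrt\Theta/\Delta\le1/2 .
\]
Put $g=o+\Delta(k-\tilde k)/\norm{k-\tilde k}$, which belongs to $O$. Then $\norm{h_g-h_o}=\Delta$. Since $\phi'k=0$ and $\norm{k-\tilde k}\ge1/2$,
\[
\norm{x_g-x_o}=\Delta\,\frac{\norm{\phi'\tilde k}}{\norm{k-\tilde k}}\le30\norm{\phi}\sqrt\Theta .
\]
This proves (ii) with $x=x_o$ and $x'=x_g$.
\end{proof}

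\section{Conclusion}

For almost every measurement map, the min-max reformulation of \cite{SC} is stable as well as exact, and this holds for all admissible data at once. Over the class of costs in Assumption \ref{ass:cost}, the critical exponent is $n+1$ for the error bound and $2/(n+1)$ for the dependence on the data. Two matters are left open. The logarithmic factors in Theorems \ref{thm:main} and \ref{thm:sharp} do not match, and the proof gives no way to compute the constant $M$ for a given map $\phi$.

\begin{thebibliography}{99}

\bibitem{AS} I.~Anagnostides and T.~Sandholm, \emph{Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis}, arXiv:2410.21636, 2024.

\bibitem{BE} S.~Bubeck and R.~Eldan, \emph{The entropic barrier: exponential families, log-concave geometry, and self-concordance}, Math. Oper. Res. \textbf{44} (2019), 264--276.

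\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo and A.~S. Willsky, \emph{The convex geometry of linear inverse problems}, Found. Comput. Math. \textbf{12} (2012), 805--849.

\bibitem{CC} D.~Cortild and C.~Cartis, \emph{From worst-case to smoothed complexity in continuous optimization}, arXiv:2611.14282, 2026.

\bibitem{DIL} D.~Drusvyatskiy, A.~D. Ioffe and A.~S. Lewis, \emph{Generic minimizing behavior in semialgebraic optimization}, SIAM J. Optim. \textbf{26} (2016), 513--534.

\bibitem{ELR} G.~Ewald, D.~G. Larman and C.~A. Rogers, \emph{The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space}, Mathematika \textbf{17} (1970), 1--20.

\bibitem{Kla} B.~Klartag, \emph{On convex perturbations with a bounded isotropic constant}, Geom. Funct. Anal. \textbf{16} (2006), 1274--1290.

\bibitem{NN} Yu.~Nesterov and A.~Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}, SIAM, 1994.

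\bibitem{NPV} T.~T.~A. Nghia, H.~N. Pham and N.~V. Vo, \emph{Stable recovery of regularized linear inverse problems}, arXiv:2412.11313, 2024.

\bibitem{NPVV} T.~T.~A. Nghia, H.~N. Pham, N.~V. Vo and K.~V.~H. Vu, \emph{Isolated calmness of regularized linear inverse problems}, arXiv:2609.06238, 2026.

\bibitem{Sch} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.

\bibitem{ST} U.~Schneider and P.~Tardivel, \emph{The geometry of uniqueness, sparsity and clustering in penalized estimation}, J. Mach. Learn. Res. \textbf{23} (2022).

\bibitem{SC} M.~R. Sheriff and D.~Chatterjee, \emph{Novel min-max reformulations of linear inverse problems}, arXiv:2007.02448, 2020.

\bibitem{SRM} M.~R. Sheriff, F.~F. Redel and P.~Mohajerin Esfahani, \emph{Fast algorithm for constrained linear inverse problems}, arXiv:2212.01068, 2022.

\bibitem{Tib} R.~J. Tibshirani, \emph{The lasso problem and uniqueness}, Electron. J. Stat. \textbf{7} (2013), 1456--1490.

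\bibitem{Zal} V.~A. Zalgaller, \emph{$k$-dimensional directions singular for a convex body $F$ in $R^n$} (in Russian), Zap. Nauchn. Sem. LOMI \textbf{27} (1972), 67--72.

\end{thebibliography}

\end{document}
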